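\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\def\R{\mathbb R}
\def\C{\mathbb C}
\def\Rn{\R^n}
\def\eps{\varepsilon}
\def\ip#1{\left<#1\right>}
\def\norm#1{\left\Vert#1\right\Vert}
\def\normmax#1{\norm{#1}_{\infty}}
\def\proof{\noindent{\bf Proof. }}
\def\endproof{\hfill\rule{0.5em}{0.5em}\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{\uppercase{Sharp iteration bounds in the maximum norm for the parallel
Jacobi algorithm}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{footnotesize}
We consider an operator on $\alpha$ Euclidean blocks which has a fixed point,
is firmly nonexpansive for the Euclidean norm and is nonexpansive for the block
maximum norm. Starting within distance one of a fixed point in the latter norm,
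the undamped Jacobi algorithm needs in the worst case
$(1+o(1))\eps^{-2}\ln\alpha$ iterations to bring the residual of every block
down to $\eps$, as $\alpha\to\infty$ and $\eps\to0$. For scalar blocks the
number is instead of order $\eps^{-2}+\ln\alpha/\ln(2+\eps^2\ln\alpha)$ when
$1/\alpha\le\eps\le1/4$, and it is asymptotic to $\ln\alpha/\ln\ln\alpha$ for
each fixed $\eps\in(0,2)$. The upper bounds hold for nonlinear operators, and
the lower bounds come from linear examples.
\end{footnotesize}
\end{abstract}

\section{Introduction.}\label{int}
The starting point of this work is the paper of Addou and Benahmed \cite{AB} on
the parallel solution of
$$F(x^*)=x^*,$$
where $F:\Rn\to\Rn$ is nonlinear and the variables are shared among $\alpha$
processors. Their hypotheses involve two norms at once: $F$ is nonexpansive for
the block maximum norm $(h_2)$ and firmly nonexpansive for the Euclidean norm
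$(h_3)$. They observe that the Jacobi algorithm $x^{p+1}=F(x^p)$ converges
without $(h_2)$, and they give no rate. We determine how far this convergence
statement can be improved when both hypotheses are kept.

Let $N(\alpha,\eps)$ be the number of iterations needed, in the worst case, for
the residual of \emph{every} processor to be at most $\eps\normmax{x^0-u}$,
where $u$ is a fixed point. The best earlier bound that we know is
$N=O(\alpha\eps^{-2})$. It follows from the Euclidean estimate of Br\'ezis and
Lions \cite{BL}, whose optimal form is due to Gu and Yang \cite{GY}. The
dimension-free estimates of Baillon and Bruck \cite{BB} and of Cominetti, Soto
and Vaisman \cite{CSV} (see also \cite{BC}) require a damped iteration, and give
nothing for the Jacobi algorithm itself. We prove that
$$N(\alpha,\eps)\sim\frac{\ln\alpha}{\eps^2}\qquad(\alpha\to\infty,\ \eps\to0).$$
Thus $(h_2)$ reduces the dependence on the number of processors from $\alpha$ to
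$\ln\alpha$. A linear example with blocks of dimension two shows that even the
leading constant cannot be lowered.

When the blocks have dimension one the answer changes. The corresponding number
$N_1$ satisfies
$$N_1(\alpha,\eps)\asymp\frac1{\eps^2}+\frac{\ln\alpha}{\ln(2+\eps^2\ln\alpha)}
\qquad(1/\alpha\le\eps\le1/4).$$
Moreover, as $\alpha\to\infty$, the worst normalized residual falls from nearly
$2$ to nearly $0$ at the iteration $(1+o(1))\ln\alpha/\ln\ln\alpha$.

For linear $F$ these are quantitative statements of Katznelson--Tzafriri type.
See \cite{BS} for that subject, and \cite{Sh} for related entropy estimates on
reversible Markov chains in continuous time.

Section \ref{pre} recalls the known estimates and introduces two tools. Section
\ref{vec} treats arbitrary blocks and section \ref{sca} scalar blocks. In
section \ref{app} the results are transferred to the proximal mappings
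considered in \cite{AB}.

\section{Preliminaries on the Jacobi algorithm.}\label{pre}
Let $\Rn=\prod_{i=1}^\alpha\R^{n_i}$ with $\alpha\ge2$, and let $|\cdot|$ be the
Euclidean norm of a block. We put
$$\norm x^2=\sum_i|x_i|^2,\qquad\normmax x=\max_i|x_i|,$$
and use the same symbols for the induced operator norms. The blocks are
\emph{scalar} if all $n_i=1$. Throughout, $L=\ln\alpha$ and $s_+=\max(s,0)$.
The letters $c,C$ denote positive absolute constants which may change from line
to line. The constants in $O(\cdot)$ and $\asymp$ are absolute unless a
subscript says otherwise.

We keep the names of the hypotheses of \cite{AB}:
\begin{enumerate}[$(h_1)$]
\item $\exists u\in\Rn,\ F(u)=u$;
\item $\forall x,y\in\Rn,\ \normmax{F(x)-F(y)}\le\normmax{x-y}$;
\item $\forall x,y\in\Rn,\ \norm{F(x)-F(y)}^2\le\ip{F(x)-F(y),x-y}$.
\end{enumerate}
For a linear operator $A$, $(h_3)$ is equivalent to $\norm{2A-I}\le1$. The
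Jacobi algorithm and its residuals are
\begin{equation}\label{jac}
x^{p+1}=F(x^p),\qquad v^p=x^{p+1}-x^p,\qquad R_p=\normmax{v^p}.
\end{equation}
Define $N(\alpha,\eps)$ as the least $p\ge0$ such that
$R_p\le\eps\normmax{x^0-u}$ for all block dimensions, all $F,u$ satisfying
$(h_1)$--$(h_3)$ and all $x^0$. Define $N_1(\alpha,\eps)$ in the same way with
scalar blocks only.

By translation and scaling we assume in the proofs that $u=0$ and
$\normmax{x^0}=1$. Then $(h_2)$ gives
$$\normmax{x^p}\le1,\qquad R_{p+1}\le R_p\le2.$$
One may add blocks on which $F$ and $x^0$ vanish. Hence a normalized example
with at most $\alpha$ blocks and $R_p>\eps$ proves $N(\alpha,\eps)>p$, and
likewise for $N_1$.

The following theorem collects what is known under each norm separately.

\begin{theorem}\label{known}
Suppose $(h_1)$ and let $p\ge1$.
\begin{enumerate}
\item Under $(h_3)$, the sequence (\ref{jac}) satisfies
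$\norm{v^p}^2\le\frac{p^p}{(p+1)^{p+1}}\norm{x^0-u}^2$.
\item Under $(h_2)$, the damped sequence $y^{p+1}=\frac12(y^p+F(y^p))$ satisfies
$$\normmax{F(y^p)-y^p}\le4(\pi p)^{-1/2}\normmax{y^0-u}.$$
\end{enumerate}
\end{theorem}
\proof The first assertion is in \cite{GY}, the second in \cite{BB,CSV}.
\endproof

\begin{remark}\rm
The first assertion gives $R_p\le\sqrt{\alpha/p}\,\normmax{x^0-u}$, and without
$(h_2)$ this order is attained. Indeed, take scalar blocks, and identify the
plane with orthonormal basis $(1,\dots,1,0)/\sqrt{\alpha-1}$, $(0,\dots,0,1)$
with $\C$. Following the rotation example of \cite{GY}, let $F$ be the
projection on this plane followed by multiplication by
$e^{\mathrm i\theta}\cos\theta$, where $\theta=\pi/\ell$ and $\ell\ge3$ is an
integer. For $x^0=(1,\dots,1,0)$ and $p=\ell^2-1$, the vector $v^p$ lies on the
last coordinate axis, and
$R_p=\sqrt{\alpha-1}\cos^p\theta\sin\theta\ge c\sqrt{\alpha/p}$.
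\end{remark}

\begin{remark}\rm
We confine ourselves to the Jacobi algorithm, that is, to Corollary 3 of
\cite{AB}. Theorem 2 of that paper allows arbitrary partial updates between
infinitely many full ones, and does not hold in that generality. Take
$U(x_1,x_2)=(x_2,-x_1)$ and $F=\frac12(I+U)$, which satisfies $(h_1)$--$(h_3)$.
From $U^k(1,1)$, one full update makes a coordinate vanish, and $j$ further
updates of that coordinate lead within $2^{-j}$ of $U^{k+1}(1,1)$. All updates
are nonexpansive for $\normmax\cdot$. Using $j=2,3,\dots$ in turn, the iterates
therefore pass within $1/2$ of each corner $(\pm1,\pm1)$ infinitely often.
\end{remark}

Our first tool combines $(h_2)$ and $(h_3)$ in one inequality. Truncation is a
classical device for operators that contract two norms (see for instance
\cite{BeCr}). Here the free shift $h$ is what will give sharp bounds.

\begin{lemma}\label{trunc}
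Suppose $(h_2)$ and $(h_3)$. Let $w=x-y$, $w'=F(x)-F(y)$ and $s\ge0$. Let
$h\in\Rn$ be such that $h_i=0$ if $|w_i'|\le s$, and $h_i$ is a nonnegative
multiple of $w_i'$ otherwise. Then
$$4\sum_i|h_i|\,(|w_i'|-s)_+\le\sum_i(|w_i+h_i|-s)_+^2.$$
\end{lemma}
\proof
Let $q_i$ be the projection of $w_i+h_i$ on the ball of centre $0$ and radius
$s$, and put $z=F(x-q)-F(y)$. By $(h_2)$, $\normmax{w'-z}\le s$, so
$\ip{z_i,h_i}\ge|h_i|(|w_i'|-s)_+$. By $(h_3)$, $\norm z^2\le\ip{z,w-q}$. Hence
$$\sum_i(|w_i+h_i|-s)_+^2=\norm{w+h-q}^2\ge4\ip{z,w+h-q}-4\norm z^2\ge4\ip{z,h},$$
which proves the lemma.
\endproof

Our second tool is used in the examples. Let $b>1$, and arrange the indices in
layers $\Gamma_0,\dots,\Gamma_m$ with $\#\Gamma_0=1$ and
$\#\Gamma_{j+1}\ge b\,\#\Gamma_j$. The index in $\Gamma_0$ is the \emph{root}.
For blocks of equal dimension, define
$$(Qx)_i=\frac1{\#\Gamma_{j+1}}\sum_{l\in\Gamma_{j+1}}x_l\quad(i\in\Gamma_j,\ j<m),
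\qquad(Qx)_i=0\quad(i\in\Gamma_m).$$
The row sums, the column sums and the Cauchy--Schwarz inequality give
\begin{equation}\label{Q}
\normmax Q\le1,\qquad\normmax{Q^T}\le b^{-1},\qquad\norm Q\le b^{-1/2}.
\end{equation}
If $x$ equals $\xi_j$ on each layer $\Gamma_j$, then the root component of
$Q^jx$ is $\xi_j$ for $j\le m$ and $0$ for $j>m$.

\section{Rate of the algorithm for arbitrary blocks.}\label{vec}
The upper bound rests on the following idea. A block which keeps moving at speed
$t$ inside the unit ball has to turn or slow down. By Lemma \ref{trunc}, this
consumes a proportion $t^2$ of a suitable energy at each iteration.

\begin{theorem}\label{main}
As $\alpha\to\infty$ and $\eps\to0$, with no relation imposed between them,
$$N(\alpha,\eps)=(1+o(1))\,\eps^{-2}\ln\alpha.$$
Moreover $N(\alpha,\eps)\asymp\eps^{-2}\ln\alpha$ for all $\alpha\ge2$ and
$0<\eps\le1/6$. Both lower bounds hold for linear operators on blocks of
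dimension two.
\end{theorem}
\proof
Steps (\textit i)--(\textit{iv}) give the upper bounds and step (\textit v) the
lower bounds. Fix $0<t\le t_0$, where $t_0$ is a small absolute constant.
\begin{enumerate}[(\itshape i\upshape)]
\item \emph{An energy inequality.} Fix $k$ and write $v_i^k=re$,
$v_i^{k+1}=r'e'$, with $r,r'\ge0$ and $e,e'$ unit vectors. We omit the index
$i$ on these quantities. For $s>0$ put
$$a=(r-s)_+,\qquad a'=(r'-s)_+,\qquad\chi=\min\left(\tfrac12|e-e'|^2,1\right).$$
Lemma \ref{trunc} with $w=v^k$, $w'=v^{k+1}$ and $h_i=a'e'$ gives
$$4\sum_ia'^2\le\sum_i(|re+a'e'|-s)_+^2.$$
Each term on the right is at most $(a+a')^2$. If $a,a'>0$ we can do better. Put
$\theta=\chi a'r/(r+a')$. Then $\theta\le\chi a'$ and
$$|re+a'e'|^2\le(r+a')^2-2ra'\chi\le(r+a'-\theta)^2.$$
So the term is at most
$(a+a'-\theta)^2\le(a+a')^2-(2-\chi)\theta(a+a')$.
Since $4a'^2-(a+a')^2=2a'^2-2a^2+(a-a')^2$, we obtain
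\begin{equation}\label{level}
\sum_i\left[a'^2-a^2+\tfrac12(a-a')^2+(2-\chi)\chi\,\min(a,a')^2\frac r{r+a'}\right]\le0,
\end{equation}
where the last term is read as $0$ when $aa'=0$.

Now put
$$\rho=(r/t-1)_+,\qquad\rho'=(r'/t-1)_+,\qquad\mu=\min(\rho,\rho').$$
Take $s=t(1+\sigma)$, so that $a=t(\rho-\sigma)_+$ and $a'=t(\rho'-\sigma)_+$.
Multiply (\ref{level}) by $30\sigma^2/t^2$ and integrate over $\sigma>0$. We have
\begin{gather*}
\int_0^\infty30\sigma^2(\rho-\sigma)_+^2\,d\sigma=\rho^5,\\
\int_0^\infty15\sigma^2\big[(\rho-\sigma)_+-(\rho'-\sigma)_+\big]^2d\sigma
\ge5\mu^3(\rho-\rho')^2+\tfrac12|\rho-\rho'|^5,
\end{gather*}
the second by splitting the integral at $\sigma=\mu$. Also
$r/(r+a')\ge(1+\rho)/(1+\rho+\rho')$ when $\mu>0$. Therefore
\begin{equation}\label{energy}
\sum_i(\rho'^5-\rho^5+D)\le0,
\end{equation}
where
$$D=5\mu^3(\rho-\rho')^2+\tfrac12|\rho-\rho'|^5
+(2-\chi)\chi\,\mu^5\frac{1+\rho}{1+\rho+\rho'}.$$

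\item \emph{An inequality for one block.} Put $\Lambda=\min(1+\rho',3)$. We
claim that for every vector $g$ of the block with $|g|\le2$,
\begin{equation}\label{block}
t\ip{g,\rho^5e-\rho'^5e'}-D\le
t^2\rho'^5\left[\Lambda\left(\ip{g,e'}^2+\tfrac14|g|^2\right)+Ct\right].
\end{equation}
We may assume $\nu=\max(\rho,\rho')>0$. Let
$$\Delta=\max\left(|\rho-\rho'|/\nu,\ |e-e'|\right)\le2.$$
Then $|\rho^5e-\rho'^5e'|\le6\Delta\nu^5$ and $D\ge\Delta^2\nu^5/384$. For the
latter, use the second term of $D$ if $\mu\le\nu/2$. If $\mu>\nu/2$, use the
other two terms, with $\chi\ge|e-e'|^2/4$ and
$(1+\rho)/(1+\rho+\rho')\ge1/3$. Thus the left side of (\ref{block}) is
nonpositive when $\Delta\ge Kt$, where $K=12\cdot384$.

Suppose now $\Delta<Kt$, and choose $t_0\le1/(2K)$. Then
$\rho=(1+\delta)\rho'$ and $e=e'+f$, with $\delta=O(t)$, $|f|=O(t)$ and
$\ip{f,e'}=-\frac12|f|^2$. The fraction in $D$ is at least $1/3$ and at least
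$1/(1+\rho')$, hence at least $1/\Lambda$. Write $g=g_1e'+g_2$ with
$g_2\perp e'$. Then
\begin{align*}
D&\ge\rho'^5\left(5\delta^2+|f|^2/\Lambda-Ct^3\right),\\
\ip{g,\rho^5e-\rho'^5e'}&=\rho'^5\left(5\delta g_1+\ip{g_2,f}+O(t^2)\right).
\end{align*}
Completing the squares in $\delta$ and $f$, we bound the left side of
(\ref{block}) by
$$t^2\rho'^5\left(\tfrac54g_1^2+\tfrac14\Lambda|g_2|^2+Ct\right).$$
As $\Lambda\ge1$, this proves (\ref{block}).

\item \emph{Geometric decay.} On the closed unit ball of each block consider
$$G(\xi)=\frac{2\xi}{2-|\xi|^2}=-\nabla\ln(2-|\xi|^2).$$
This choice imitates the ground state substitution used in Hardy inequalities.
We have $|G|\le2$. The derivative $G'(\xi)=\frac2{2-|\xi|^2}I+G(\xi)G(\xi)^T$
is Lipschitz with an absolute constant. Since
$\frac2{2-|\xi|^2}\ge1+\frac14|G(\xi)|^2$,
$$\ip{G'(\xi)e',e'}\ge1+\ip{G(\xi),e'}^2+\tfrac14|G(\xi)|^2.$$
Put $g=G(x_i^{k+1})$. If $\rho'>0$, the segment from $x_i^{k+1}$ to $x_i^{k+2}$
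lies in the unit ball, has direction $e'$, and has length
$t(1+\rho')\ge\Lambda t$. Integrating along it and keeping only the initial
part of length $\Lambda t$, we get
\begin{equation}\label{move}
\ip{G(x_i^{k+2})-g,e'}\ge\Lambda t\left(1+\ip{g,e'}^2+\tfrac14|g|^2\right)-Ct^2.
\end{equation}
With $\rho,e$ attached to $v^k$ as above, define
$$S_k=\sum_i\rho^5,\qquad V_k=\sum_i\rho^5\left(1-t\ip{G(x_i^{k+1}),e}\right).$$
Then $(1-2t)S_k\le V_k\le(1+2t)S_k$, and
\begin{multline*}
V_{k+1}-V_k=\sum_i\Big[\rho'^5-\rho^5+t\ip{g,\rho^5e-\rho'^5e'}\\
-t\rho'^5\ip{G(x_i^{k+2})-g,e'}\Big].
\end{multline*}
By (\ref{energy}), (\ref{block}) and (\ref{move}), this is at most
$-t^2(1-Ct)S_{k+1}$. Consequently $V_{k+1}\le e^{-t^2(1-C_0t)}V_k$ for an
absolute constant $C_0$. Take $t_0\le1/6$ and $C_0t_0\le1/2$. Since
$(R_k-t)_+^5\le t^5S_k\le\alpha R_k^5$, we obtain for all $j,k\ge0$
\begin{equation}\label{decay}
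(R_{k+j}-t)_+^5\le2\alpha R_k^5\,e^{-jt^2(1-C_0t)}.
\end{equation}

\item \emph{The upper bounds.} By (\ref{decay}), the residual falls from
$R_0\le2$ to at most $2t_0$ in $O(L)$ iterations. It falls from at most $4t$ to
at most $2t$ in $O(L/t^2)$ iterations. Summing over $t=t_0/2,t_0/4,\dots$ gives
\begin{equation}\label{crude}
N(\alpha,\eps)\le CL\eps^{-2}\qquad(\alpha\ge2,\ \eps>0);
\end{equation}
note that $N=0$ for $\eps\ge2$.

Let now $L\ge2$ and $\eps\le t_0$. By (\ref{crude}), $R_k\le L\eps$ for some
$k\le C\eps^{-2}/L$. Apply (\ref{decay}) with
$$t=(1-1/L)\eps,\qquad j=\left\lceil\frac{\ln(2\alpha L^{10})}{t^2(1-C_0t)}\right\rceil.$$
It gives $R_{k+j}\le t+\eps/L=\eps$. Hence
$$N(\alpha,\eps)\le(1+C\eps)(L+C\ln L)\,\eps^{-2}.$$

\item \emph{The lower bounds.} Identify each block with $\C$. Fix
$0<\gamma\le1/4$ and put
$$\beta=1-\gamma,\qquad b=\beta^{-2},\qquad\tau=(1+\gamma)\eps,\qquad
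\eta=\frac{\tau^2}{2\gamma(1-\gamma)}.$$
Suppose that $\eps$ is small enough to have $2\eta\le\gamma$. Choose layers with
$\#\Gamma_{j+1}=\lceil b\,\#\Gamma_j\rceil$. They contain $O_\gamma(b^m)$
indices in all, so with at most $\alpha$ blocks we can take
$m=L/\ln b-O_\gamma(1)$. Choose $\zeta\in\C$ with $|\zeta|=1$ and
$|\zeta-1|=\tau$, and let
\begin{equation}\label{planar}
A=\zeta\big((1-\eta)I+\eta Q\big).
\end{equation}
This operator satisfies $(h_1)$ and $(h_2)$. For $(h_3)$, observe that
\begin{gather*}
|2(1-\eta)\zeta-1|^2=(1-2\eta)^2+2(1-\eta)\tau^2,\\
(1-2\eta\beta)^2-(1-2\eta)^2\ge4\eta\gamma(1-2\eta)\ge2\tau^2.
\end{gather*}
So (\ref{Q}) gives $\norm{2A-I}\le|2(1-\eta)\zeta-1|+2\eta\beta\le1$.

Start from $x^0=(1,\dots,1)$. The root component of $x^k$ is $\zeta^k\pi_k$,
where $\pi_k$ is the probability that a binomial variable with parameters
$(k,\eta)$ is at most $m$. As $\pi_p\ge\pi_{p+1}$,
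$$R_p^2\ge|\zeta\pi_{p+1}-\pi_p|^2=(\pi_p-\pi_{p+1})^2+\tau^2\pi_p\pi_{p+1}
\ge\tau^2\pi_{p+1}^2.$$
Take $p+1=\lfloor(1-\gamma)m/\eta\rfloor$. Chebyshev's inequality gives
$\pi_{p+1}\ge1-1/(\gamma^2m)$, which exceeds $1/(1+\gamma)$ once $\alpha$ is
large in terms of $\gamma$. Then $R_p>\eps$ and $N(\alpha,\eps)\ge p+1$. Thus
$$\liminf_{\alpha\to\infty,\ \eps\to0}\frac{\eps^2N(\alpha,\eps)}L\ge
\frac{(1-\gamma)^2}{(1+\gamma)^2}\cdot\frac{\gamma}{-\ln(1-\gamma)},$$
and the right side tends to $1$ as $\gamma\to0$.

For $\gamma=1/4$ the condition $2\eta\le\gamma$ holds whenever $\eps\le1/6$. So
$N\ge cL\eps^{-2}$ for these $\eps$ and all $\alpha$ above an absolute constant.
For the remaining $\alpha$, use a single block, $x^0=1$ and
$F(x)=\frac12(1+\zeta)x$ with $|\zeta|=1$, $|\zeta-1|=4\eps$. Then
$R_p=2\eps(1-4\eps^2)^{p/2}>\eps$ for $p\le\eps^{-2}/8$.
\endproof
\end{enumerate}

\begin{remark}\rm
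The lower bounds of this paper concern the algorithm (\ref{jac}), not all
algorithms. By Theorem \ref{known}, damping brings the count down to
$O(\eps^{-2})$. So the factor $\ln\alpha$ measures what is lost when Euclidean
firm nonexpansiveness is relied on in place of damping.
\end{remark}

\section{Rate of the algorithm for scalar blocks.}\label{sca}
A scalar block cannot go round a circle, and this allows a better estimate. As
in \cite{BB,CSV}, we follow all the differences $x^{k+m}-x^k$ at once. We
compare them with a concave function of $m$, as is done with moduli of
continuity for parabolic equations \cite{AC}. In the absence of damping, the
decay has to come from Lemma \ref{trunc}.

\begin{theorem}\label{scalar}
Suppose $(h_1)$--$(h_3)$ and that the blocks are scalar. Then for every $p\ge1$,
$$\normmax{x^{p+1}-x^p}\le18\,\frac{\alpha^{1/(2p)}}{\sqrt p}\,\normmax{x^0-u}.$$
\end{theorem}
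\proof
\begin{enumerate}[(\itshape i\upshape)]
\item \emph{The barrier.} Put $\lambda=14\alpha^{1/p}$ and
$M=\lfloor\sqrt{2p/\lambda}\rfloor$. If $M<2$, the asserted bound exceeds $2$
and there is nothing to prove. So let $M\ge2$; then
$M\ge\frac23\sqrt{2p/\lambda}$. Put
$$\kappa=2/M^2,\qquad\delta=2\kappa/\lambda,\qquad\omega(m)=\kappa m(2M-m).$$
Then $\omega(0)=0$, $\omega(M)=2$ and
$\omega(m+1)+\omega(m-1)=2\omega(m)-2\kappa$. For $k\ge0$, $0\le m\le M$ and
$\tau\ge0$, define
$$E_{k,m}(\tau)=\sum_i\left(|x_i^{k+m}-x_i^k|-\omega(m)-\tau\right)_+^2.$$
This is at most $4\alpha$, and it vanishes if $m=0$, $m=M$ or $\tau\ge2$.

\item \emph{A recursion.} Let $1\le m<M$ and $s=\omega(m)+\tau$. Consider
\begin{align*}
w&=x^{k+m}-x^k,&w'&=x^{k+m+1}-x^{k+1},\\
w^+&=x^{k+m+1}-x^k,&w^-&=x^{k+m}-x^{k+1},
\end{align*}
so that $w+w'=w^++w^-$. Put
\begin{gather*}
\rho_i=(|w_i|-s)_+,\qquad\rho_i'=(|w_i'|-s)_+,\\
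\rho_i^\pm=(|w_i^\pm|-\omega(m\pm1)-\tau)_+.
\end{gather*}
Let $\sigma_i$ be the sign of $w_i'$ and
$h_i=\lambda\sigma_i\min(\rho_i',\delta)$, so that $|h_i|\le2\kappa$. If
$\rho_i'>0$, then
\begin{align*}
\sigma_i(w_i+h_i)&\le|w_i^+|+|w_i^-|-|w_i'|+2\kappa\le s+\rho_i^++\rho_i^-,\\
-\sigma_i(w_i+h_i)&\le|w_i|\le s+\rho_i.
\end{align*}
If $\rho_i'=0$, then $h_i=0$. In both cases
$$(|w_i+h_i|-s)_+^2\le\rho_i^2+2(\rho_i^+)^2+2(\rho_i^-)^2.$$
Lemma \ref{trunc} therefore gives
$$4\lambda\sum_i\rho_i'\min(\rho_i',\delta)\le
E_{k,m}(\tau)+2E_{k,m+1}(\tau)+2E_{k+1,m-1}(\tau).$$
Since $r^2\le(r-\delta)_+^2+2r\min(r,\delta)$ for $r\ge0$, we conclude that
\begin{multline}\label{rec}
E_{k+1,m}(\tau)\le E_{k+1,m}(\tau+\delta)\\
+\frac{E_{k,m}(\tau)+2E_{k,m+1}(\tau)+2E_{k+1,m-1}(\tau)}{2\lambda}.
\end{multline}

\item \emph{Conclusion.} Let $W_k$ be the supremum of
$2^{\tau/\delta}E_{k,m}(\tau)$ over $0\le m\le M$ and $\tau\ge0$. As
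$2/\delta=\lambda M^2/2\le p$, we have $W_k\le4\alpha2^p$ for every $k$. By
(\ref{rec}),
$$W_{k+1}\le\frac12W_{k+1}+\frac{3W_k+2W_{k+1}}{2\lambda},$$
so
$$W_{k+1}\le\frac3{\lambda-2}W_k\le\frac{W_k}{4\alpha^{1/p}}.$$
Hence $W_p\le4\cdot2^{-p}$. Taking $m=1$ and $\tau=0$ gives
$$R_p\le\omega(1)+\sqrt{W_p}\le\frac4M+\frac2{\sqrt p}
\le(6\sqrt7+2)\frac{\alpha^{1/(2p)}}{\sqrt p},$$
and $6\sqrt7+2<18$.
\endproof
\end{enumerate}

In particular the rate is $O(p^{-1/2})$ with an absolute constant as soon as
$p\ge\ln\alpha$. We now show that the iteration counts given by Theorem
\ref{scalar} are optimal for $\eps\ge1/\alpha$.

\begin{theorem}\label{sharp}
For every fixed $\eps\in(0,2)$,
$$N_1(\alpha,\eps)\sim\frac{\ln\alpha}{\ln\ln\alpha}\qquad(\alpha\to\infty).$$
Moreover, uniformly for $1/\alpha\le\eps\le1/4$,
$$N_1(\alpha,\eps)\asymp\frac1{\eps^2}+\frac{\ln\alpha}{\ln(2+\eps^2\ln\alpha)}.$$
Both lower bounds hold for linear operators.
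\end{theorem}
\proof
Put $X=\eps^2L$ and $H=\eps^{-2}+L/\ln(2+X)$.
\begin{enumerate}[(\itshape i\upshape)]
\item \emph{The upper bounds.} Fix $\gamma>0$. If
$p=\lceil(1+\gamma)L/\ln L\rceil$, then
$\alpha^{1/p}/p\le L^{1/(1+\gamma)}/p\to0$. With Theorem \ref{scalar}, this
gives the first upper bound. If $p\ge KH$ with $K\ge2$, then
$$\frac{\alpha^{1/p}}p\le\frac{\eps^2}K\cdot\frac{\sqrt{2+X}}{1+X/\ln(2+X)}
\le\frac{C\eps^2}K.$$
A large absolute constant $K$ gives $N_1\le CH$.

\item \emph{The first lower bound.} Let $d\ge16$ be an integer, and take
$\#\Gamma_j=d^j$ and $m=p+1$. This uses at most $2d^{p+1}$ coordinates. Put
\begin{equation}\label{skew}
A=\frac8d\,I+\left(1-\frac9d\right)(Q-Q^T).
\end{equation}
By (\ref{Q}), $\normmax A\le1$ and $\normmax{A-Q}\le18/d$. As $Q-Q^T$ is skew,
with Euclidean norm at most $2/\sqrt d$,
$$\norm{Ax}^2\le\left(\frac{64}{d^2}+\frac4d\right)\norm x^2
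\le\frac8d\norm x^2=\ip{Ax,x}.$$
So $(h_1)$--$(h_3)$ hold. Let $x^0$ equal $(-1)^j$ on $\Gamma_j$. The root
component of $(Q^{p+1}-Q^p)x^0$ has modulus $2$, and
$\normmax{A^k-Q^k}\le18k/d$. Hence
$$R_p\ge2-18(2p+1)/d.$$
For large $\alpha$ take $d=\lceil L\rceil$ and
$p=\lfloor\ln(\alpha/2)/\ln d\rfloor-1$. Then $p\sim L/\ln L$ and $R_p\to2$.
This proves the first assertion.

\item \emph{The term $\eps^{-2}$.} Let $1/\alpha\le\eps\le1/4$ and
$\ell=\lfloor1/\eps\rfloor$, so that $4\le\ell\le\alpha$. Let $P$ be the cyclic
shift of $\ell$ coordinates, $A=\frac12(I+P)$ and $x_j^0=\cos(2\pi j/\ell)$.
Then $(h_1)$--$(h_3)$ hold. Bounding $R_p$ below by the quadratic mean of the
coordinates of $v^p$, we get
$$R_p\ge\frac1{\sqrt2}\sin\frac\pi\ell\,\cos^p\frac\pi\ell
\ge\frac2\ell\left(1-\frac{\pi^2p}{2\ell^2}\right)>\eps\qquad(p\le\ell^2/10).$$
So $N_1\ge c\eps^{-2}$. This gives $N_1\ge cH$ as long as $X$ is bounded by an
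absolute constant.

\item \emph{The other term.} Suppose that $X$ exceeds a large absolute constant.
Put
$$d=\lceil X\rceil,\qquad p=\left\lfloor\frac{\ln(\alpha/2)}{2\ln d}\right\rfloor-1.$$
Since $L\ge X$, we have $p\ge cL/\ln(2+X)$. Take $\#\Gamma_j=d^{2j}$ and
$m=p+1$, which uses at most $\alpha$ coordinates, and let
$$A=\frac{I+dQ}{d+1}.$$
By (\ref{Q}), $\normmax A\le1$ and
$\norm{2A-I}\le\frac{d-1}{d+1}+\frac2{d+1}=1$.

We now compute as in the shift example of \cite[\S2.4]{CSV}. Let $B_k$ be the
binomial distribution with parameters $(k,\frac d{d+1})$. On $\Gamma_j$, let
$x^0$ be the sign of $B_{p+1}(j)-B_p(j)$. The root gives
\begin{align*}
R_p&\ge\sum_j|B_{p+1}(j)-B_p(j)|\\
&=\frac d{d+1}\sum_j|B_p(j-1)-B_p(j)|\ge\max_jB_p(j).
\end{align*}
The variance of $B_p$ is at most $p/d\le1/(2\eps^2\ln X)$. By Chebyshev's
inequality, mass at least $3/4$ lies on at most $1+4\sqrt{p/d}$ integers.
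Therefore
$$R_p\ge\frac{3\eps/4}{\eps+4/\sqrt{2\ln X}}>\eps$$
once $\ln X>32$. So $N_1>p$, and together with (\textit{iii}) this gives
$N_1\ge cH$.
\endproof
\end{enumerate}

\begin{remark}\rm
For scalar blocks and $\eps<1/\alpha$ the upper bound $N_1\le CH$ remains true,
but we do not claim that it is sharp. Theorem \ref{main} has no such
restriction.
\end{remark}

\section{Applications.}\label{app}
\subsection{Zeros of maximal monotone operators.}
Let $T$ be maximal monotone on $\Rn$. Its proximal mapping $F=(I+T)^{-1}$
satisfies $(h_3)$, and its fixed points are the zeros of $T$ (Rockafellar
\cite{Ro}). The next statement is a quantitative form of Theorem 4 of \cite{AB}.

\begin{corollary}\label{mono}
Suppose that $0\in Tu$ and that $F=(I+T)^{-1}$ satisfies $(h_2)$. Then for every
$p\ge1$ there is $y\in Tx^{p+1}$ with
$$\normmax y\le C\sqrt{\frac{\ln\alpha}p}\,\normmax{x^0-u}.$$
For scalar blocks, $C\sqrt{\ln\alpha}$ may be replaced by $18\alpha^{1/(2p)}$.
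The lower bounds of Theorem \ref{main} hold for proximal mappings of linear
monotone operators.
\end{corollary}
\proof
Take $y=-v^p$, and apply (\ref{crude}) and Theorem \ref{scalar}. Conversely, if
an invertible matrix $A$ satisfies $(h_3)$, then $T=A^{-1}-I$ is monotone,
because $\ip{TAx,Ax}=\ip{x-Ax,Ax}\ge0$. Being linear, $T$ is maximal, and
$A=(I+T)^{-1}$. The matrix (\ref{planar}) is invertible since $Q$ is nilpotent,
and the example with a single block is invertible too.
\endproof

\subsection{Minimization of a convex function.}
The initial delay found in Theorem \ref{sharp} occurs, up to a factor two, for
minimization problems.

\begin{corollary}
For every large $\alpha$ there is a convex quadratic form $f$ on $\R^\alpha$
such that $F=(I+\partial f)^{-1}$ satisfies $(h_2)$ for scalar blocks, and a
point $x^0$ with $\normmax{x^0}=1$, for which $R_p\ge2-o(1)$ up to
$p=(\frac12+o(1))\ln\alpha/\ln\ln\alpha$.
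\end{corollary}
\proof
Take $d=\lceil L\rceil$, $p=\lfloor\ln(\alpha/2)/(2\ln d)\rfloor-1$,
$\#\Gamma_j=d^j$ and $m=2p+2$. Put
$$S=\frac d{d+1}(Q+Q^T),\qquad A=\frac1dI+\left(1-\frac1d\right)S^2.$$
The matrix $S$ is symmetric and $\normmax S\le1$. So $\normmax A\le1$, and $A$
is symmetric with spectrum in $(0,1]$. It is the proximal mapping of
$f(x)=\frac12\ip{(A^{-1}-I)x,x}$. Moreover $\normmax{S-Q}\le2/d$, so
$\normmax{A-Q^2}\le6/d$. With $x^0=(-1)^{\lfloor j/2\rfloor}$ on $\Gamma_j$, the
root gives $R_p\ge2-6(2p+1)/d\to2$. On any unused coordinates we set $x^0=0$
and let $f$ not depend on them.
\endproof

\subsection{Saddle points.}
For a differentiable function $\Phi(y,z)$, convex in $y$ and concave in $z$, put
$T_\Phi=(\nabla_y\Phi,-\nabla_z\Phi)$. Its zeros are the saddle points of
$\Phi$. In this case the whole delay occurs.

\begin{corollary}
Fix $\eps\in(0,2)$. Among the mappings $(I+T_\Phi)^{-1}$ which satisfy $(h_2)$
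for scalar blocks, with $\Phi$ a convex-concave quadratic form on $\R^\alpha$,
the worst-case number of iterations needed to reach $R_p\le\eps\normmax{x^0}$ is
asymptotic to $\ln\alpha/\ln\ln\alpha$.
\end{corollary}
\proof
The upper bound is in Theorem \ref{sharp}. For the lower bound, the matrix $A$
of (\ref{skew}) is invertible, so $T=A^{-1}-I$ is monotone. Let $J$ be
multiplication by $(-1)^j$ on $\Gamma_j$. Then $JQJ=-Q$, so $JAJ=A^T$ and $JT$
is symmetric. The form $\Phi(x)=\frac12\ip{JTx,x}$ is convex in the variables of
the even layers and concave in those of the odd layers, and
$T_\Phi=J\nabla\Phi=T$. Thus $A=(I+T_\Phi)^{-1}$. Unused coordinates are treated
as in the preceding proof.
\endproof

\end{document}
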